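# A Computational Threshold for the Log Density Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Log density gradient methods compute the average-reward policy gradient from the derivative of the logarithm of the stationary distribution. This derivative is an expectation under the backward Markov chain, and existing guarantees assume that a tractable function class represents it. We study when that is possible.

For general polynomial-time simulators, computing the log density gradient and sampling the backward chain are both easy if and only if one-way functions do not exist. Our main results concern nonlinear systems in $\mathbb R^n$ with Gaussian noise whose closed-loop map contracts by a factor $\rho$. For these we find a transition strictly inside the stable regime.

If $\rho\lesssim 1/\sqrt{\log(1/\varepsilon)}$, the log density gradient is within $\varepsilon$ of a polynomial of degree $O(\log(1/\varepsilon))$, in every dimension and with no further smoothness. If $\rho\lesssim 1/\sqrt{\log(n/\varepsilon)}$, the backward chain can be sampled in time $\mathrm{poly}(n,1/\varepsilon)$. At a constant $\rho<1$, constant accuracy can require degree $\Omega(n)$. If local pseudorandom generators exist, it can be out of reach of every polynomial-size network. The positive results give a polynomial-time posterior sampler for every sufficiently Lipschitz forward map, which may be of independent interest.

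## 1 Introduction

Actor-critic methods usually approximate the average-reward policy gradient with a discounted critic, which leaves a residual error. Morimura et al. (2010) and Katdare, Joshi and Driggs-Campbell (2024) remove this error by learning the **log density gradient** $\nabla_\theta\log d_\theta$, where $d_\theta$ is the stationary distribution. Katdare et al. identify backward sampling as the main obstacle and replace it by a min-max problem over a function class. They leave open whether the approach scales to complex tasks.

Scaling requires that some tractable function be close to the log density gradient. For a critic this is automatic when the simulator is efficient and mixes quickly, because rollouts evaluate it. No such argument applies to a quantity defined by the past of the chain.

We prove four results. **1.** For general simulators, avoiding backward samples does not avoid their computational cost. Both problems are equivalent to inverting one-way functions (Theorem 1). **2.** For every sufficiently contractive nonlinear system, low-degree polynomial features represent the log density gradient. The required contraction and the degree are independent of the dimension (Theorem 2). **3.** With slightly more contraction, the backward chain can be sampled in polynomial time from evaluations of the forward map (Theorems 3 and 4). The general-purpose sampling tools we know of need $\rho$ of order $n^{-1/2}$, up to logarithms. We need order $(\log n)^{-1/2}$. **4.** At a larger constant $\rho<1$, polynomial features fail unconditionally. Under a cryptographic assumption, all efficient representations and backward samplers fail (Theorem 5).

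Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 treats general simulators. Section 5 gives the positive results and Section 6 the hard instances. The central lemma is proved in the text, and the remaining proofs are in the appendix.

## 2 Background and Motivation

**Notation:** $|\cdot|$ is the Euclidean norm, taken entrywise for tensors, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. TV is total variation distance. $C_b^1$ is the set of bounded $C^1$ functions with bounded gradient. The letters $c,C$ denote positive absolute constants.

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r)$ and a policy $\pi_\theta$ with stationary distribution $d_\theta$. The average reward is $J(\theta)=\mathbb E_{d_\theta}[r]$. Gradients can be treated one coordinate at a time, so we take $\theta$ scalar and differentiate at $\theta=0$. Write $d$ for the stationary distribution at $\theta=0$, and
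$$g(s,a)=\partial_\theta\log\pi_\theta(a|s),\qquad w(s)=\partial_\theta\log d_\theta(s).$$
The log density gradient of a state-action pair is $w+g$, and
$$J'(0)=\mathbb E_d\big[(w(s)+g(s,a))\,r(s,a)\big].$$
The score $g$ is known, so the task is to find $w$. For a stationary transition $(s,a,s')$, it is determined by the backward equation
$$w(s')=\mathbb E[\,w(s)+g(s,a)\mid s'\,],\qquad \mathbb E_d[w]=0. \tag{1}$$
Let $\mathcal P_b(\cdot|s')$ be the conditional law of $(s,a)$ given $s'$.

We ask for accuracy only on typical states. An estimate $\hat w$, possibly randomized, has **error** $\|\hat w(s)-w(s)\|$, where $s\sim d$. A backward sampler $\hat{\mathcal P}_b$ has **error**
$$\mathbb E_{s'\sim d}\,\mathrm{TV}\big(\hat{\mathcal P}_b(\cdot|s'),\mathcal P_b(\cdot|s')\big).$$

On continuous spaces, running time counts real arithmetic operations, random draws and evaluations of the forward map. Circuits read real inputs to polynomially many bits. They include neural networks of polynomial size and precision.

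## 3 Related Work

### 3.1 Policy Gradient and Density Ratio Methods

Equation (1) is due to Morimura et al. (2010). Its solution is the conditional expectation of the undiscounted eligibility trace of Baxter and Bartlett (2001). Katdare et al. (2024) extend it to all discount factors and analyze linear TD and min-max solvers. Related quantities appear in Kallus and Uehara (2020) and Huang and Jiang (2024).

For density ratios, Amortila et al. (2024) give online guarantees, and van der Laan and Kallus (2026) show that realizability alone suffices for evaluation. These works take the representation as given. We ask when an efficient one exists.

Hardness results such as Kane et al. (2022) and Golowich et al. (2024) concern finding a good policy. Ours hold for one fixed policy in a known, rapidly mixing environment.

### 3.2 Posterior Sampling

Backward sampling is a posterior sampling problem. For an $L$-Lipschitz map observed in $n$-dimensional standard Gaussian noise, the log-likelihood can have slope of order $L\sqrt n$. Rejection sampling and Lipschitz perturbation bounds therefore pay $\exp(O(nL^2))$. Constant signal strength has been reached for particular polynomial models, notably spin glasses (El Alaoui et al., 2022; Huang et al., 2025). Theorem 3 covers arbitrary Lipschitz maps.

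We borrow several tools:

- Annealing with weak Poincaré inequalities follows Huang et al. (2025). Annealing the measurement noise appears in Xun et al. (2025).
- Our Markov step is the proximal sampler of Lee et al. (2021).
- Bounding moment-adjusted polynomials by repeated use of a Poincaré inequality follows Kothari and Steinhardt (2017) and Li and Liu (2022).

The new ingredient is the decomposition in Lemma 3.

Cryptographic hardness is known for score estimation (Song, 2024) and diffusion posterior sampling (Gupta et al., 2024). Chen et al. (2022) embed local pseudorandom generators in networks with Gaussian inputs. Section 6 uses that idea, with a gating construction that keeps the Lipschitz constant bounded.

## 4 Log Density Gradient for General Simulators

A **simulable family** is a sequence of finite MDPs and policies with $\mathcal S=\{0,1\}^n$ and two properties. First, one polynomial-time algorithm samples $\mathcal P$ and $\pi_0$ from fair coins and evaluates $g$, where $|g|\le1$. Second, the state chain $P$ is irreducible and
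$$\max_s\mathrm{TV}(P^t(s,\cdot),d)\le2^{-\lfloor t/\tau\rfloor}$$
for a polynomial $\tau=\tau(n)$.

Call a task **easy** if, for every simulable family and polynomial $q$, a randomized polynomial-time algorithm has error at most $1/q(n)$ for all large $n$.

**Theorem 1.** *The following are equivalent.*

1. *Infinitely-often one-way functions do not exist.*
2. *Backward sampling is easy.*
3. *Computing $w$ is easy.*

*If one-way functions secure against circuits exist, there is a simulable family with two actions and one-step mixing in which $\|w\|=1-o(1)$ and every polynomial-size circuit has error at least $1-o(1)$.*

The proof, in Appendix 8.1, is a short application of classical cryptographic results. In the hard family no efficient function does noticeably better than zero, whatever loss is used to train it. A positive result must therefore use structure in the dynamics.

## 5 Log Density Gradient for Contractive Systems

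Let $\mathcal S=\mathbb R^n$ and $s'=f_0(s)+Ba+\text{noise}$. The noise is Gaussian, and the policy is Gaussian with mean $\mu_\theta(s)$ and fixed covariance. We assume that the combined noise is nondegenerate and choose coordinates in which it is standard. The closed loop is then
$$s'=F_\theta(s)+\xi,\qquad \xi\sim\mathcal N(0,I_n).$$
Write $F$ for $F_\theta$ at $\theta=0$.

**Assumption 1.**

1. Each $F_\theta$ is $\rho$-Lipschitz, with $\rho<1$, and $|F(0)|\le n$.
2. The derivative $b(s)=\partial_\theta F_\theta(s)$ exists at $\theta=0$, and $|F_\theta(s)-F(s)|\le|\theta|$.

The bound in the second condition fixes the scale of $\theta$. No continuity of $b$ is required. Multiplying all the noise by a scalar does not change $\rho$.

Given $(s,s')$, the action has an explicit Gaussian law and $\mathbb E[g\mid s,s']=b(s)\cdot\xi$. We may therefore work with states alone. Define
$$P^*h(s')=\mathbb E[h(s)\mid s'],\qquad \bar g(s')=\mathbb E[b(s)\cdot\xi\mid s'].$$

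**Lemma 1.** *Under Assumption 1, the stationary law $d$ has a density and all moments. For locally Lipschitz $h\in L^2(d)$,*
$$\mathrm{Var}_d(h)\le(1-\rho^2)^{-1}\,\mathbb E_d|\nabla h|^2.$$
*The operator $P^*$ has norm at most $\rho$ on mean-zero functions. The function $w=\sum_{t\ge0}(P^*)^t\bar g$ is the unique solution of (1) in $L^2(d)$. It satisfies $\|w\|\le1/(1-\rho)$, and $\partial_\theta\mathbb E_{d_\theta}[h]=\mathbb E_d[wh]$ for bounded Lipschitz $h$.*

**Lemma 2.** *Let $0<\varepsilon<1$, and let $T$ satisfy $\rho^T/(1-\rho)\le\varepsilon$. A backward sampler with error at most $\varepsilon^6/(32T^4)$ gives an estimate of $w$ with error at most $4\varepsilon$, using $O(T^2/\varepsilon^2)$ calls to the sampler, $F$ and $b$.*

These are proved in Appendices 8.2 and 8.3.

### 5.1 A Dimension-Free Decomposition

Let $Z\sim\nu$ be a random vector in $\mathbb R^N$ with a density and all moments. Suppose that
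$$\mathrm{Var}\,h(Z)\le\mathbb E|\nabla h(Z)|^2\quad\text{for all locally Lipschitz }h\in L^2(\nu). \tag{2}$$
Let $f:\mathbb R^N\to\mathbb R^n$ be $L$-Lipschitz, and let $Y=f(Z)+\xi$ with $\xi\sim\mathcal N(0,I_n)$ independent of $Z$. Let $\mathcal V_j$ be the space of polynomials in $\xi$ of degree at most $j$ whose coefficients are arbitrary square-integrable functions of $Z$.

**Lemma 3.** *Let $k\ge1$ be an integer and $L\le1/(4\sqrt k)$. For every $R\in\mathcal V_1$ there are a polynomial $p$ of degree at most $k$, a vector field $v(Z,Y)$ and a remainder $R^*(Z,Y)$ with*
$$\|v\|\le2\|R\|,\qquad\|R^*\|\le2^{-k}\|R\|,$$
*such that almost surely, simultaneously for all $h\in C_b^1$,*
$$\mathbb E\big[(R-p(Y)-R^*)\,h(Z)\,\big|\,Y\big]=\mathbb E\big[v\cdot\nabla h(Z)\,\big|\,Y\big]. \tag{3}$$

With $h=1$, the lemma says that $\mathbb E[R|Y]$ is close to a polynomial. With general $h$, it will show that a local Markov chain on the posterior averages $R$ quickly.

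*Proof.* We use two standard Gaussian facts. A tensor-valued polynomial $u$ of degree at most $j$ satisfies $\|\nabla u(\xi)\|^2\le j\|u(\xi)\|^2$, by Hermite expansion. If $u$ takes values in $\mathbb R^n$, the adjoint of the gradient, $\nabla^*u=\xi\cdot u-\operatorname{div}u$, satisfies
$$\|\nabla^*u\|^2=\|u\|^2+\mathbb E\operatorname{tr}\big((\nabla u)^2\big)\le(j+1)\|u\|^2.$$

We first perform one step for $R\in\mathcal V_j$, where $1\le j\le k$. Split it orthogonally as $R=R_0+\bar R(\xi)$, with $\bar R=\mathbb E[R|\xi]$.

*The part $R_0$.* Expand $R_0=\sum_{|\alpha|\le j}r_\alpha(Z)H_\alpha(\xi)$ in orthonormal Hermite polynomials. Each $r_\alpha$ has mean zero. By (2) and the Riesz representation theorem, there is a field $v_\alpha(Z)$ with $\|v_\alpha\|\le\|r_\alpha\|$ and
$$\mathbb E[r_\alpha\varphi]=\mathbb E[v_\alpha\cdot\nabla\varphi]\quad\text{for all Lipschitz }\varphi.$$
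Set $v=\sum_\alpha v_\alpha H_\alpha$, so that $\|v\|\le\|R_0\|$.

Take $h,\psi\in C_b^1$. For fixed $\xi$, apply the last identity to $\varphi(z)=h(z)\psi(f(z)+\xi)$. The Jacobian $Df$ exists almost everywhere, and Gaussian integration by parts gives
$$\begin{aligned}
\mathbb E[R_0\,h(Z)\psi(Y)]
&=\mathbb E[\psi\,v\cdot\nabla h]+\mathbb E[h\,(Df\,v)\cdot\nabla\psi]\\
&=\mathbb E[\psi\,v\cdot\nabla h]+\mathbb E[h\psi\,\nabla^*(Df\,v)].
\end{aligned}\tag{4}$$
Here $\nabla^*$ acts only on $\xi$, so $Df$ is never differentiated. Hence $\nabla^*(Df\,v)$ belongs to $\mathcal V_{j+1}$ and has norm at most $L\sqrt{j+1}\,\|R_0\|$.

*The part $\bar R$.* The linear map $p\mapsto\mathbb E\,p(\cdot+f(Z))$ preserves the top-degree part of a polynomial. It is therefore invertible on polynomials of degree at most $j$. Choose $p$ with $\mathbb E[p(Y)|\xi]=\bar R(\xi)$.

Let $a_i=\|\nabla^ip(Y)\|^2$. Given $\xi$, the mean of $\nabla^ip(Y)$ is $\nabla^i\bar R(\xi)$. Applying (2) to each entry gives
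$$a_i\le\|\nabla^i\bar R\|^2+L^2a_{i+1}\le j^i\|\bar R\|^2+L^2a_{i+1},\qquad a_{j+1}=0.$$
Since $L^2j\le1/2$, one more application of (2) gives
$$\|\bar R-p(Y)\|^2\le L^2a_1\le\sum_{i\ge1}(L^2j)^i\|\bar R\|^2\le2L^2j\,\|\bar R\|^2.$$

*Iteration.* Put $R'=\nabla^*(Df\,v)+\bar R-p(Y)$, which lies in $\mathcal V_{j+1}$. By Cauchy–Schwarz,
$$\|R'\|\le L\sqrt{j+1}\,\|R_0\|+L\sqrt{2j}\,\|\bar R\|\le L\sqrt{3j+1}\,\|R\|\le\tfrac12\|R\|.$$
Equation (4) becomes
$$\mathbb E[(R-p(Y)-R')h\psi]=\mathbb E[\psi\,v\cdot\nabla h].$$
Apply this step to successive remainders for $j=1,\dots,k$, and add the polynomials and fields. This gives the norm bounds. Since $\psi$ is arbitrary, it also gives (3) for each fixed $h$.

Outside one null set, (3) holds for a countable family that is dense, in the $C^1$ norm, among compactly supported $C^1$ functions. Approximation and smooth cutoffs extend it to all of $C_b^1$. ∎

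### 5.2 Model-Free Log Density Gradient

**Theorem 2.** *Suppose Assumption 1 holds with $\rho\le1/(5\sqrt k)$, for an integer $k\ge1$. In every dimension $n$, some polynomial $p$ of degree at most $k$ satisfies*
$$\|w-p\|\le2^{1-k}.$$
*Least squares on $(n+1)^{O(k)}$ independent stationary on-policy segments of $k$ transitions finds an estimate with error $O(2^{-k})$, in time $(n+1)^{O(k)}$. The labels require either $F$ and $b$, or only the observed policy scores if $\mathbb E g^4=O(1)$.*

The proof is in Appendix 8.4. The theorem supplies the representation that linear log density gradient methods assume.

For example, let $\Pi$ be the orthogonal projection in $L^2(d)$ onto these polynomials. The mean-zero linear TD fixed point solves $\hat w=\Pi(\bar g+P^*\hat w)$. By Lemma 1,
$$\|\hat w-w\|\le\|\Pi w-w\|+\rho\|\hat w-w\|,$$
so its error is at most $2^{1-k}/(1-\rho)$.

### 5.3 Sampling the Backward Chain

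Polynomial features take quasi-polynomial time when $\varepsilon=1/\mathrm{poly}(n)$. With access to the forward map, the time becomes polynomial, and we obtain backward samples as well.

Let $Z\sim\mathcal N(0,I_N)$ and $Y=f(Z)+\xi$. For $0<\varepsilon\le1/2$, set
$$D=\sqrt{\frac{N+n}{\varepsilon}},\quad \delta=\frac1{\lceil D^{16}\rceil},\quad k=\lceil24\log_2D\rceil,\quad\eta=\frac1{9ND^2},\quad M=\Big\lceil\frac{2\cdot4^k}{\eta}\Big\rceil.$$

**Algorithm 1: Annealed Backward Sampling** (input $y$)

1. Subtract $f(0)$ from $y$ and from $f$. Project the values of $f$ onto the ball of radius $D$.
2. Draw a Brownian bridge $y_t$ from $y_0=0$ to $y_1=y$ at times $\delta,2\delta,\dots,1$. Define
$$\nu_t(z)\propto\exp\big(-|z|^2/2+y_t\cdot f(z)-t|f(z)|^2/2\big).$$
3. Draw $z\sim\mathcal N(0,I_N)$.
4. For $t=\delta,2\delta,\dots,1$, repeat the following $M$ times. Draw $x\sim\mathcal N(z,\eta I)$, then redraw $z$ from the density proportional to $\nu_t(z)e^{-|z-x|^2/(2\eta)}$.
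5. Return $\hat Z=z$.

**Theorem 3.** *Let $f$ be any $L$-Lipschitz map with*
$$L\le\frac{c}{\sqrt{\log((N+n)/\varepsilon)}}.$$
*Algorithm 1 can be implemented in time $\mathrm{poly}(N,n,1/\varepsilon)$, using only evaluations of $f$, so that the laws of $(\hat Z,Y)$ and $(Z,Y)$ are within $C\varepsilon$ in total variation.*

**Theorem 4.** *Let $0<\varepsilon\le1/2$, and suppose Assumption 1 holds with $\rho\le c/\sqrt{\log(n/\varepsilon)}$. The backward chain can be sampled with error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, using evaluations of $F$. With evaluations of $b$ as well, $w$ can be computed with error $\varepsilon$ in polynomial time.*

The proofs are in Appendices 8.5 and 8.6. We have not optimized the exponents.

## 6 Hard Contractive Systems

Call $G:\{\pm1\}^N\to\{\pm1\}^{2N}$ **$\ell$-local** if output $j$ depends only on a nonempty set $S_j$ of at most $\ell$ inputs, and each input lies in at most $\ell$ of these sets. Pseudorandom generators of this form, with $\ell$ constant, are conjectured to exist. See Goldreich (2000) and Applebaum et al. (2008) for candidates. Only part 2 below uses this assumption.

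**Theorem 5.** *Fix $\ell$, and put*
$$T=2500\ell^3,\qquad\rho_1=\sqrt{1-1/T},\qquad\varepsilon_1=1/(200\ell).$$
*Every $\ell$-local map $G$ yields a system of dimension $n=(T+2)N$ that satisfies Assumption 1 with $\rho=\rho_1$. Each coordinate of $F$ is a piecewise linear function of at most $\ell$ coordinates, and the chain is exactly stationary after $T+1$ steps. Moreover:*

1. *For $\ell=6$ and infinitely many $n$, there is a choice of $G$ for which every polynomial of degree at most $cn$ has error at least $\varepsilon_1$.*
2. *If $G$ is pseudorandom against polynomial-size circuits, every polynomial-size circuit has error at least $\varepsilon_1$ for large $n$. Every polynomial-size backward sampler has error at least a positive constant depending only on $\ell$.*

The construction is as follows. Define
$$\phi_j(z)=G_j(\operatorname{sign}z)\min_{i\in S_j}|z_i|.$$
The state is $(x^1,\dots,x^T,y)$, with $x^i\in\mathbb R^N$ and $y\in\mathbb R^{2N}$. The closed-loop map is
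$$F_\theta(x^1,\dots,x^T,y)=\big(0,\ \rho_1x^1,\dots,\rho_1x^{T-1},\ \lambda\phi(x^T)+\theta e_j\big). \tag{5}$$
The scale $\lambda$ and coordinate $j$ are chosen in Appendix 8.7. This is an MDP with $B=e_j$, policy $a\sim\mathcal N(\theta,1/2)$ and process noise covariance $I-e_je_j^\top/2$.

Noise accumulates along the blocks $x^i$ until its signs can serve as a seed whose image survives one more noisy step. The gate $\min_i|z_i|$ makes the generator Lipschitz without revealing those signs.

Together, Theorems 2 and 5 establish the transition. For each fixed $\varepsilon<1/1200$, the worst-case degree needed for error $\varepsilon$ is bounded independently of $n$ when $\rho\le c/\sqrt{\log(1/\varepsilon)}$. It is $\Omega(n)$ at a constant $\rho<1$.

## 7 Conclusion and Future Work

The log density gradient can be much harder to represent than a critic, even in a known, stable system with local interactions. Enough contraction removes this difficulty in every dimension, without any smoothness beyond the Lipschitz bound. Our lower bounds concern the function $w$. The policy gradient of a given efficiently computable reward can still be estimated by rollouts.

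We do not locate the transition exactly. In particular, we do not know whether the square-root logarithms in Theorems 2–4 can be removed. It is also open whether the positive results extend to small nonlinear perturbations of slowly mixing linear systems.

## 8 Appendix

### 8.1 Proof of Theorem 1

We use two classical results.

- Suppose infinitely-often one-way functions do not exist. For every polynomial-time $f$ and polynomial $q$, some efficient randomized $A$ makes $(A(f(U)),f(U))$ and $(U,f(U))$ within $1/q$ in total variation, for uniform $U$ of all large lengths (Impagliazzo and Luby, 1989).
- One-way functions yield pseudorandom generators of any polynomial stretch (Håstad et al., 1999). This holds both in the infinitely-often sense and against circuits.

**(1) implies (2).** Run the simulator from a fixed state for $T=O(\tau\log(2q))$ steps, so that the last transition is within $1/(3q)$ of stationarity. Apply the inverter, with error $1/(3q)$, to the map from the coins to $(1^n,s_T)$. Given $s'$, replay the coins returned by the inverter and output the last state-action pair. The input law, the inverter and the target law each contribute at most $1/(3q)$.

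**(2) implies (3).** Along a stationary trajectory, let $w_t(s_0)=\mathbb E[g(s_{-t},a_{-t})\mid s_0]$. Then $|w_t|\le1$. Since $\mathbb Eg=0$, mixing gives
$$\|w_t\|^2\le\mathbb E|w_t|=\mathbb E[g(s_{-t},a_{-t})\operatorname{sign}w_t(s_0)]\le2^{1-\lfloor(t-1)/\tau\rfloor}.$$
Thus $\sum_{t\ge1}w_t$ converges and solves (1). By irreducibility it equals $w$.

Truncation at $T=O(\tau\log(2\tau q))$ costs at most $1/(3q)$. Average the truncated sum of scores over $m=\lceil9T^2q^2\rceil$ backward paths, which costs another $1/(3q)$. A sampler with error $\varepsilon'$ can be coupled to the exact paths except with probability $mT\varepsilon'$. This adds at most $2T\sqrt{mT\varepsilon'}$, which is below $1/(3q)$ for an inverse-polynomial $\varepsilon'$.

**(3) implies (1).** We use two distributions that are far apart but computationally indistinguishable, as in Goldreich (1990). Let $\mu$ be the output law of a generator from $\lfloor n/2\rfloor$ to $n$ bits. Action $+1$ draws the next state uniformly, and action $-1$ draws it from $\mu$. With $\pi_\theta(a)=(1+\theta a)/2$,
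$$d(s)=\frac{2^{-n}+\mu(s)}2,\qquad w(s)=\frac{2^{-n}-\mu(s)}{2^{-n}+\mu(s)}.$$
Each $\mu(s)$ is zero or at least $2^{-n/2}$. Hence $1-2^{1-n/2}\le|w|\le1$.

Clipping an estimate to $[-1,1]$ can only reduce its error. After clipping,
$$\|\hat w-w\|^2\ge\|w\|^2-2\mathbb E_d[\hat ww]=\|w\|^2-\big(\mathbb E_{\rm unif}\hat w-\mathbb E_\mu\hat w\big).$$
For efficient $\hat w$, the last difference is $o(1)$ along infinitely many $n$, contradicting (3). Security against circuits gives the final statement. ∎

### 8.2 Proof of Lemma 1

Let $s^{(T)}$ be the state at time $0$ when the chain starts from the origin at time $-T$. Then $|s^{(T+1)}-s^{(T)}|\le\rho^T|F(0)+\xi_{-T}|$, so $s^{(T)}$ converges in every $L^p$ with $p<\infty$. The limit is stationary, and contraction gives uniqueness. Its law is a Gaussian convolution, so it has a continuous positive density.

By Cauchy–Schwarz, $s^{(T)}$ is a $(1-\rho^2)^{-1/2}$-Lipschitz function of the noise. The Gaussian Poincaré inequality passes to the limit for $h\in C_b^1$. Truncation and mollification extend it to the stated class.

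Let $P$ be the forward operator. For bounded $h$, the gradient of $x\mapsto\mathbb Eh(x+\xi)$ is $\mathbb E[\xi h(x+\xi)]$. Bessel's inequality gives $|\nabla Ph(s)|^2\le\rho^2\,\mathrm{Var}(h(s')|s)$. Therefore
$$\mathrm{Var}(Ph)\le\frac{\rho^2}{1-\rho^2}\big(\mathrm{Var}(h)-\mathrm{Var}(Ph)\big),$$
which rearranges to $\mathrm{Var}(Ph)\le\rho^2\mathrm{Var}(h)$. The adjoint $P^*$ has the same norm on mean-zero functions. Since $\mathbb E\bar g=0$ and $\|\bar g\|\le1$, the series converges, has the stated norm and uniquely solves (1).

Now let $h$ be bounded and Lipschitz. The function $V=\sum_{t\ge0}(P^th-\mathbb E_dh)$ is Lipschitz, and stationarity of $d_\theta$ gives
$$\mathbb E_{d_\theta}h-\mathbb E_dh=\mathbb E_{d_\theta}[P_\theta V-PV].$$
The quotient $(P_\theta V-PV)/\theta$ is uniformly bounded. It converges pointwise to $b(s)\cdot\mathbb E[\xi V(F(s)+\xi)]$.

With common noise, the two stationary chains stay within $|\theta|/(1-\rho)$ of each other. One further Gaussian step shows that $d_\theta\to d$ in total variation. The derivative is therefore $\mathbb E[\bar gV]=\mathbb E[wh]$. ∎

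### 8.3 Proof of Lemma 2

Along a stationary trajectory, define
$$\Gamma=\sum_{t=0}^{T-1}b(s_{-t-1})\cdot\big(s_{-t}-F(s_{-t-1})\big).$$
The Markov property gives $\mathbb E[\Gamma|s_0]=\sum_{t<T}(P^*)^t\bar g$, which is within $\varepsilon$ of $w$.

In forward time, the summands are conditionally centered Gaussians with variance at most one. Hence $\mathbb E\Gamma^2\le T$ and $\mathbb E\Gamma^4\le3T^2$. Let $\bar\Gamma$ be $\Gamma$ clipped at $\pm\beta$, where $\beta=2T/\varepsilon$. Then $\|\Gamma-\bar\Gamma\|\le\|\Gamma^2\|/\beta\le\varepsilon$, so
$$\|\mathbb E[\bar\Gamma|s_0]-w\|\le2\varepsilon. \tag{6}$$

Average $\bar\Gamma$ over $m=\lceil T/\varepsilon^2\rceil$ independent exact backward paths from $s_0$. This adds at most $\varepsilon$. Paths from a sampler with error $\varepsilon'$ can be coupled to the exact paths except with probability $mT\varepsilon'$. The extra error is at most $2\beta\sqrt{mT\varepsilon'}\le\varepsilon$. ∎

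### 8.4 Proof of Theorem 2

Take $Z=\sqrt{1-\rho^2}\,s$ with $s\sim d$, and $f(z)=F(z/\sqrt{1-\rho^2})$. Lemma 1 gives (2), and
$$L=\rho/\sqrt{1-\rho^2}\le1/(4\sqrt k).$$
The variable $R=w(s)+b(s)\cdot\xi$ lies in $\mathcal V_1$ and satisfies $\|R\|^2\le(1-\rho)^{-2}+1\le4$. By (1), $\mathbb E[R|Y]=w(Y)$. Taking $h=1$ in (3) gives $w-p=\mathbb E[R^*|Y]$, whose norm is at most $2^{1-k}$.

For learning we use Theorem 11.3 of Györfi et al. (2002). Suppose the labels are bounded by $\beta$ and have regression function $\bar w$. Least squares over a $K$-dimensional linear space, clipped at $\pm\beta$, has mean squared error at most
$$C\beta^2K\frac{1+\log m}{m}+8\inf_p\|p-\bar w\|^2$$
from $m$ independent samples.

Apply this to the pairs $(s_0,\bar\Gamma)$, with $T=k$, $\varepsilon=2^{-k}$ and $K\le(n+1)^k$. By (6) and the first part, $m=(n+1)^{O(k)}$ gives error $O(2^{-k})$.

Without the model, use $\Gamma=\sum_{t=1}^kg(s_{-t},a_{-t})$. It has the same conditional mean, and $\mathbb E\Gamma^4=O(k^4)$. Clipping at $\beta=k^22^k$ gives the same conclusion. ∎

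### 8.5 Proof of Theorem 3

Choose $c$ so that $L\le1/(4\sqrt k)$.

**Truncation.** Projection preserves the Lipschitz bound. It changes $f(Z)$ with probability at most $\mathbb P(|Z|>D)\le\varepsilon$. At a total cost of $2\varepsilon$, we may assume that $|f|\le D$.

**The annealing path.** A Brownian bridge is independent of the endpoint of its Brownian motion. Thus $(Z,(y_t))$ has the law of $(Z,(tf(Z)+W_t))$, where $W$ is an independent Brownian motion. It follows that $\nu_t$ is the posterior of $Z$ given
$$y_t/\sqrt t=\sqrt t\,f(Z)+\xi.$$
Lemma 3 applies at every $t\in(0,1]$. Also, $\nu_0$ is the prior and $\nu_1$ is the target.

**Relaxation of one function.** Fix $t$. Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\nu_t)$. Let $K$ be one repetition of step 4.

For $z\sim\nu_t$ and $x\sim\mathcal N(z,\eta I)$, put $Ah(x)=\mathbb E[h(z)|x]$. Then $K=A^*A$ is self-adjoint with spectrum in $[0,1]$. For bounded $h$, the function $Kh$ is a Gaussian convolution of $Ah$, so it belongs to $C_b^1$. Bessel's inequality gives
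$$|\nabla Kh(z)|^2\le\eta^{-1}\mathrm{Var}(Ah(x)\mid z).$$
Integrating, $\|\nabla Kh\|_t^2\le\eta^{-1}\langle h,(K-K^2)h\rangle_t$. Replace $h$ by $K^{M-1}h$ to obtain
$$\|\nabla K^Mh\|_t^2\le\eta^{-1}\langle h,K^{2M-1}(I-K)h\rangle_t\le\frac{\|h\|_t^2}{2M\eta}\le4^{-k-1}\|h\|_t^2.$$

Let $R=R(Z)$ be a fixed square-integrable function. For bounded $h$ with $\nu_t(h)=0$, insert $K^Mh$ in (3). This test function depends on $y_t$, which is allowed because (3) holds simultaneously for all test functions. The polynomial term vanishes, leaving
$$|\langle R,K^Mh\rangle_t|\le\big(2^{-k-1}\|v\|_t+\|R^*\|_t\big)\|h\|_t.$$
By duality and then averaging over $y_t$,
$$\mathbb E\,\|K^M(R-\nu_t(R))\|_t\le2^{1-k}\|R\|. \tag{7}$$

**One annealing step.** Let $\Delta=y_t-y_{t-\delta}$ and $\kappa=D(|\Delta|+\sqrt\delta)$. The density of $\nu_{t-\delta}$ with respect to $\nu_t$ is $e^X/\nu_t(e^X)$, where
$$X=-\Delta\cdot f+\delta|f|^2/2.$$
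Suppose $\kappa\le1/2$. Then $|X|\le\kappa$ and $\nu_t(e^X)\ge1/2$. Reversibility gives
$$\mathrm{TV}(\nu_{t-\delta}K^M,\nu_t)\le\|K^M(e^X-\nu_t(e^X))\|_t.$$
By Taylor's theorem, $e^X$ differs uniformly by at most $\kappa^3$ from
$$1-\sum_i\Delta_if_i+\frac12\sum_{i,j}\big(\Delta_i\Delta_j+\delta\mathbf 1_{i=j}\big)f_if_j.$$
The coefficients have absolute value at most one. There are at most $2n^2$ functions $f_i$ and $f_if_j$, each fixed in advance and bounded by $D^2$. Apply (7) to each. When $\kappa>1/2$, use $\mathrm{TV}\le8\kappa^3$. Altogether,
$$\mathbb E\,\mathrm{TV}(\nu_{t-\delta}K^M,\nu_t)\le4n^2D^22^{-k}+8\,\mathbb E\kappa^3.$$

Since $\Delta=\delta f(Z)+W_t-W_{t-\delta}$ and $n\le D^2$, we have $\mathbb E\kappa^3\le C\delta^{3/2}D^6$. Markov kernels contract total variation, so the errors of the $1/\delta$ stages add. Their sum is at most
$$C\big(\delta^{-1}D^62^{-k}+\sqrt\delta\,D^6\big)=O(D^{-2})=O(\varepsilon).$$

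**Implementation.** Doob's inequality gives $\max_t|y_t|\le2D$ except with probability $n/D^2\le\varepsilon$. On this event,
$$U(z)=y_t\cdot f(z)-t|f(z)|^2/2$$
is $3D$-Lipschitz. The redraw in step 4 has density proportional to $e^{U(z)}$ times the density of $\mathcal N(\bar x,\sigma^2I)$, where $\bar x=x/(1+\eta)$ and $\sigma^2=\eta/(1+\eta)$.

Propose $z$ from the Gaussian with mean $\bar x$ and covariance $\sigma^2(1-1/(2N))^{-1}I$. Put $q=|z-\bar x|^2/(4N\sigma^2)$, and accept with probability
$$\exp\big(U(z)-U(\bar x)-q-1\big).$$
The choice of $\eta$ gives $3D|z-\bar x|\le q+1$. The acceptance probability therefore lies between $e^{-2q-2}$ and $1$, and this is an exact rejection sampler.

Since $\mathbb Eq\le1/2$, Jensen's inequality bounds the expected number of proposals by $e^3$. Stop the whole algorithm after $\lceil e^3M/(\delta\varepsilon)\rceil$ proposals. By Markov's inequality, this costs at most another $\varepsilon$. The resulting running time is polynomial in $D$. ∎

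### 8.6 Proof of Theorem 4

Start the chain at $s_0=0$, and write $Z=(\xi_1,\dots,\xi_{T-1})$. Then $s_T=f(Z)+\xi_T$, where $f(Z)=F(s_{T-1})$. The map $f$ has Lipschitz constant at most
$$\Big(\sum_{i\ge1}\rho^{2i}\Big)^{1/2}=\frac{\rho}{\sqrt{1-\rho^2}}.$$

Couple the chain with a stationary copy, and use the bound $\mathrm{TV}(\mathcal N(x,I),\mathcal N(x',I))\le|x-x'|$. The pair $(s_{T-1},s_T)$ is then within
$$\rho^{T-1}\frac{n+\sqrt n}{1-\rho}$$
of a stationary pair in total variation. This is at most $\varepsilon/3$ for $T=O(\log(n/\varepsilon))$.

Given $s'$, apply Theorem 3 with $N=n(T-1)$ and total error $\varepsilon/3$. Return the state $s_{T-1}$ computed from $\hat Z$. The input law, the sampler and the target law each contribute at most $\varepsilon/3$.

Lemma 2 then computes $w$. It needs a sampler error that is polynomial in $\varepsilon$, which changes only the constant $c$. ∎

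### 8.7 Proof of Theorem 5

**The system.** Each $\phi_j$ vanishes wherever a sign in $S_j$ changes. It is therefore continuous and $1$-Lipschitz in the coordinates $S_j$. Summing over $j$ shows that $\phi$ is $\sqrt\ell$-Lipschitz. It is also positively homogeneous.

After $T+1$ steps, the blocks of the state in (5) depend on disjoint sets of noise variables and not on the initial state. They are thus independent and stationary. Each coordinate of $x^T$ has variance
$$\sigma^2=\sum_{i=0}^{T-1}\rho_1^{2i}\ge T/2.$$
For $0\le t\le t_1:=625\ell^2$, set $\lambda=\sqrt t/\sigma$. Then $\lambda^2\ell\le1/2\le\rho_1^2$, so Assumption 1 holds.

The stationary last block is
$$y=\sqrt t\,\phi(Z)+\theta e_j+\xi,\qquad Z\sim\mathcal N(0,I_N).$$
Only this block depends on $\theta$. Differentiating its density at $\theta=0$ gives $w=\mathbb E[\xi_j|y]$.

**A comparison model.** Write $V=G(\operatorname{sign}Z)$, and let $A=(|Z_i|)_i$. These are independent. In the comparison model, marked by tildes, replace $V$ by an independent uniform string.

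Let $m_j(t)$ and $\tilde m_j(t)$ be the minimum mean squared errors for estimating $\phi_j$ from $y$ in the two models. The identity of Guo et al. (2005) states that, for any square-integrable signal $\phi$,
$$I(\phi;\sqrt{t_1}\,\phi+\xi)=\frac12\int_0^{t_1}\sum_jm_j(t)\,dt.$$

In both models, $I(\phi;y)=I(V;y)+I(A;y|V)$. The second term is the same in both, as one sees by multiplying each $y_j$ by $V_j$. In the true model, $I(V;y)\le N\ln2$.

In the comparison model at $t=t_1$,
$$\mathbb P(\operatorname{sign}y_j\ne V_j)\le\sum_{i\in S_j}\mathbb P\big(\sqrt{t_1}|Z_i|\le|\xi_j|\big)\le\frac{\ell}{\sqrt{t_1}}=\frac1{25}.$$
The binary entropy of $1/25$ is less than a quarter of a bit. Subadditivity of entropy and Fano's inequality give $\tilde I(V;y)\ge\frac32N\ln2$. Therefore
$$\int_0^{t_1}\sum_{j=1}^{2N}\big(\tilde m_j(t)-m_j(t)\big)\,dt\ge N\ln2.$$

Since $\tilde m_j\le1$, the interval $[0,1/8]$ contributes at most $N/4$. Some $t\in[1/8,t_1]$ and some $j$ thus satisfy $\tilde m_j(t)-m_j(t)\ge0.22/t_1$. Fix them. Then
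$$t\big(\tilde m_j(t)-m_j(t)\big)\ge1.7\,\varepsilon_1^2.$$

For any estimate $\hat w$, orthogonality of conditional expectation gives
$$\|\hat w-w\|^2=\mathbb E(\hat w-\xi_j)^2-t\,m_j(t).$$
Also $\tilde{\mathbb E}(\hat w-\xi_j)^2\ge t\,\tilde m_j(t)$, because the other blocks are independent of $(y,\xi_j)$. Hence
$$\|\hat w-w\|^2\ge1.7\,\varepsilon_1^2-\big|\mathbb E(\hat w-\xi_j)^2-\tilde{\mathbb E}(\hat w-\xi_j)^2\big|. \tag{8}$$

**Part 1.** Gallager (1963) shows that, for infinitely many $N$, there is a binary $N\times2N$ matrix $H$ with three ones per column and six per row in which any $cN$ columns are linearly independent over $\mathbb F_2$. Take $G(x)=H^\top x$, written in signs. It is $6$-local, and any $cN$ of its outputs are independent and uniform.

If $\hat w$ is a polynomial of degree at most $cN/2$, then $(\hat w-\xi_j)^2$ has degree at most $cN$ in $V$. Its coefficients are independent of $V$. The difference in (8) is therefore zero. Since $n$ is a constant multiple of $N$, part 1 follows.

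**Part 2.** Let $\hat w$ be a polynomial-size circuit, and clip its output at $\pm N$. By Jensen's inequality and $w=\mathbb E[\xi_j|y]$, this increases its error by at most $\|(|\xi_j|-N)_+\|$, which is negligible.

Given a challenge string $V$, a circuit can sample $A$, $\xi$ and the other blocks to polynomial precision, form the state and run $\hat w$. It accepts with probability
$$\min\{1,(\hat w-\xi_j)^2/(4N^2)\}.$$
The cap matters only when $|\xi_j|>N$. Pseudorandomness of $G$ therefore makes the difference in (8) negligible, and the error is at least $\varepsilon_1$ for large $N$.

Finally, apply Lemma 2 with $\varepsilon=\varepsilon_1/5$. A polynomial-size backward sampler with sufficiently small constant error would give a polynomial-size estimate of $w$ with error below $\varepsilon_1$, a contradiction. ∎
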